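\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lopt}{L_{\max}^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Single-Exponential Approximation Scheme for the Open Shop Problem with Delivery Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of the maximum lateness in a non-preemptive open shop with $n$ jobs, $m$ machines and non-negative delivery times. Kacem and Rapine gave an approximation scheme for fixed $m$, with a time bound doubly exponential in $m/\eps$. We compute a $(1+\eps)$-approximation in time $2^{O(m^{2}\eps^{-1}\log^{2}(m/\eps))}+O(m^{3}n)$. If there are also release dates, the same bound holds with $\eps^{-2}$ in place of $\eps^{-1}$. Conversely, for fixed $m\geq2$ and $0<\gamma<1$, a scheme running in time $2^{O((1/\eps)^{1-\gamma})}$ times a polynomial would decide 3-SAT with $\sigma$ clauses in time $2^{O(\sigma^{1-\gamma/2})}$.
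\end{abstract}

\section{Introduction}

\textbf{Problem description.} An open shop has $m\geq2$ machines $\M_{1},\dots,\M_{m}$ and $n$ jobs. Job $j$ needs an operation of length $p_{ij}$ on machine $\M_{i}$, and its operations may be performed in any order. An operation cannot be interrupted, and two operations sharing a job or a machine cannot overlap. Operations of length zero are omitted, and every job has at least one operation. Job $j$ has a delivery time $q_{j}$: if its last operation ends at time $C_{j}$, its lateness is $C_{j}+q_{j}$. Problem $O||\Lmax$ asks to minimize the largest lateness. It is written $Om||\Lmax$ when $m$ is fixed, and $Om|r_{j}|\Lmax$ when, in addition, job $j$ cannot start before a release date $r_{j}$. All data are non-negative integers.

Our algorithm allows each operation $x$, of length $p_{x}$, to have its own release date $r_{x}$ and delivery time $q_{x}$. A schedule $\pi$ processes $x$ during an interval $[s_{x},s_{x}+p_{x})$ with $s_{x}\geq r_{x}$, and its \emph{value} is
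\begin{equation}
\Lmax(\pi)=\max_{x}\,\{s_{x}+p_{x}+q_{x}\}.
\end{equation}
The optimal value of an instance $I$ is $\Lopt(I)$. An approximation scheme receives $I$ and $\eps\in(0,1]$ and returns a schedule of value at most $(1+\eps)\Lopt(I)$. It is a PTAS if it takes polynomial time for each fixed $\eps$, and an efficient PTAS (EPTAS) if the degree of the polynomial is independent of $\eps$. Our upper bounds count arithmetic operations, including integer parts and integer binary logarithms, on numbers of polynomial length.

\vspace{1ex}

\textbf{Related approximation results.} Problem $O2||\Lmax$ is strongly NP-hard \cite{LLR}. Kacem and Rapine \cite{KR} gave a PTAS for $Om||\Lmax$, with a time bound of the form $2^{(m/\eps)^{O(m/\eps)}}n^{O(1)}$, and proposed the case with release dates for further study. We know of no later improvement of this bound. When $m$ belongs to the input, it is NP-hard to approximate even the makespan within a ratio below $5/4$ \cite{Wil}; a recent preprint raises this threshold to $4/3$ \cite{FourThirds}. The other results closest to ours are the following.

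\begin{itemize}
\item Sevastianov and Woeginger \cite{SW} gave a PTAS for $Om||C_{\max}$. Schemes linear in $n$ were then obtained with parallel machines at each stage \cite{SW2} and, by Kononov and Sviridenko \cite{KS}, with release dates. Dong \textit{et al.}\ \cite{Dong} gave an EPTAS for a fixed number of parallel open shops with a fixed number of stages.

\item Jansen, Solis-Oba and Sviridenko \cite{JSS} gave a linear time scheme for job shops with a fixed number of machines and of operations per job. They extended it to release and delivery times and to partially ordered operations. Fishkin, Jansen and Mastrolilli \cite{FJM} simplified job shop schemes by grouping jobs.

\item For identical parallel machines, nearly tight conditional lower bounds on the dependence on $\eps$ are due to Chen, Jansen and Zhang \cite{CJZ} for the makespan, and to Chen, Tao and Verschae \cite{CTV} for norms of the loads.
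\end{itemize}

The open shop schemes above follow \cite{SW} in separating big jobs from tiny ones by a range of sizes that carries little work. This range is found by the pigeonhole principle, and the number of jobs above it can be exponential in $1/\eps$. Their schedules are then enumerated. As far as we know, all published time bounds for general fixed $m$ are at least doubly exponential in $1/\eps$, even for the makespan.

\vspace{1ex}

\textbf{Contribution.} We give a deterministic scheme for $O||\Lmax$ with running time
\[
2^{O(m^{2}\eps^{-1}\log^{2}(m/\eps))}+O(m^{3}n)
\]
(Theorem~\ref{thm:main}). This removes one exponential from the dependence on both $m$ and $1/\eps$. The same bound holds for the makespan with release dates. When release dates and delivery times are both present, it holds with $\eps^{-2}$ in place of $\eps^{-1}$; in particular, $Om|r_{j}|\Lmax$ has an EPTAS. We replace the pigeonhole argument by the observation that operations of equal length on one machine can almost always be rearranged so as to avoid the other operations of their jobs.

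We also prove that, for $Om||\Lmax$ with any fixed $m\geq2$, the power of $1/\eps$ in the exponent cannot be lowered, unless 3-SAT with $\sigma$ clauses can be decided in time $2^{O(\sigma^{1-\beta})}$ for some $\beta>0$ (Theorem~\ref{thm:lower}).\footnote{Excluding such an algorithm is a weaker assumption than the Exponential Time Hypothesis \cite{IPZ}, which we do not use. The distinction may matter, as \cite{Jansen26} cites a work whose title announces that this hypothesis is false. Theorem~\ref{thm:lower} is stated as an unconditional reduction.}

\vspace{1ex}

\textbf{Organization of the paper.} Section~2 gives an exact algorithm for instances with few distinct lengths and release dates. Section~3 derives the scheme from it. Section~4 proves the lower bound, and Section~5 lists the remaining questions.

\section{Optimal Schedules Close to Jackson's Order}

Suppose that some operations have been given time intervals, those of any one machine being disjoint. Intervals of the same job may overlap. A \emph{slot} of $\M_{i}$ is a non-empty half-open time interval on that machine. A job \emph{clashes} with this slot if the interval of one of its operations on another machine meets the slot.

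\begin{lemma}\label{lem:clash}
Given $k\geq1$ jobs and $k$ disjoint slots of one machine, fewer than $2mk$ of the $k^{2}$ pairs (job, slot) clash.
\end{lemma}

\begin{proof}
On each of the other $m-1$ machines, the $k$ jobs occupy at most $k$ disjoint intervals. If one of these meets a slot, then one of the two contains the left end of the other. The two families have at most $2k$ members, and the left end of a member lies in at most one interval of the other family. So each of these machines accounts for at most $2k$ pairs.
\end{proof}

A \emph{class} is a maximal set of operations with the same machine, length and release date. Its operations belong to distinct jobs. We rank them $1,2,\dots$ in Jackson's order, that is, by non-increasing delivery time. A \emph{prefix} of the class consists of its first $h$ operations, for some $h\geq0$. A \emph{near-prefix} is a subset whose symmetric difference with some prefix has fewer than $8m$ elements. A class has at most $(n+1)^{8m}$ near-prefixes.

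\begin{lemma}\label{lem:prefix}
There is an optimal schedule with integer start times in which, for every class and every time $t$, the operations of the class that start before $t$ form a near-prefix.
\end{lemma}

\begin{proof}
Since the data are integers, rounding all start times down preserves feasibility. Among the finitely many optimal schedules with integer start times, choose one that maximizes $\sum_{x}\mathrm{rank}(x)\,s_{x}$.

Let $A$ be the set of operations of a class that start before $t$, and let $F$ be the prefix with $|F|=|A|$. The sets $A\setminus F$ and $F\setminus A$ have the same size $k$, and we must show that $k<4m$. Suppose that $k\geq4m$. Call a pair $(x,y)\in(A\setminus F)\times(F\setminus A)$ \emph{blocked} if the job of one of the two operations clashes with the slot occupied by the other. By two applications of Lemma~\ref{lem:clash}, fewer than $4mk\leq k^{2}$ pairs are blocked.

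Take a pair $(x,y)$ that is not blocked and exchange the two operations. They have the same length and release date, so the schedule stays feasible. We had $s_{x}<s_{y}$ and $\mathrm{rank}(x)>\mathrm{rank}(y)$, hence $q_{x}\leq q_{y}$. Therefore the value does not increase, while the sum above increases strictly. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:dp}
Given an instance with $\kappa$ classes and an integer $H\geq\Lopt$, an optimal schedule can be computed in time $(n+1)^{O(m\kappa)}(H+1)^{O(m)}$.
\end{proposition}

\begin{proof}
A \emph{state} is a triple $(t,A,R)$. Here $t\in\{0,\dots,H\}$, and $A$ is a set of operations that meets each class in a near-prefix; it represents the operations started before $t$. The list $R$ contains at most one operation in progress per machine, each with a remaining time in $\{1,\dots,H\}$. There are at most $(H+1)(n+1)^{8m\kappa}(nH+1)^{m}$ states.

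A transition from $(t,A,R)$ starts a possibly empty set $B$ of operations outside $A$, all released by time $t$, such that no two operations of $B$ and $R$ together share a job or a machine. It leads to $(t+1,A\cup B,R')$, provided that this is a state. To obtain $R'$, add the operations of $B$ to $R$ with their full lengths, decrease all remaining times by one, and delete those that reach zero. The cost of the transition is $\max_{x\in B}(t+p_{x}+q_{x})$, or $0$ if $B$ is empty. At most $(n+1)^{m}$ transitions leave a state.

Every path from $(0,\emptyset,\emptyset)$ to $(H,\{\text{all operations}\},\emptyset)$ describes a feasible schedule, whose value is the largest cost on the path. The schedule of Lemma~\ref{lem:prefix} gives such a path. A path minimizing the largest cost is found by dynamic programming over increasing $t$.
\end{proof}

\section{EPTAS}

We now reduce an arbitrary instance to one with $(m/\eps)^{O(1)}$ jobs and few classes. Rounding the data and replacing tiny operations by equal pieces are standard techniques (see \cite{HS,AAWY,FJM}). The additional step is to drop, for every small job, the requirement that its operations do not overlap. Lemma~\ref{lem:clash} will allow us to restore this requirement at the end.

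\subsection{Description of the Algorithm}

Let $I$ be the input and let $P=\max_{i}\sum_{j}p_{ij}$. Scale time so that $\max\{P,\max_{x}r_{x},\max_{x}q_{x}\}=1$. Then $\Lopt(I)\geq1$. Let $K$ be the least power of two with $K\geq8/\eps$, and let $\theta=m(K+1)^{2}$. Write $\langle z\rangle$ for the largest number $2^{e}\leq z$ with $e\in\mathbb{Z}$, and set
\[
\lambda=\Big\langle\frac{1}{Kmn}\Big\rangle,\qquad
\delta=\Big\langle\frac{1}{8m\theta K^{2}}\Big\rangle,\qquad
b=\frac{2m^{2}}{\delta},\qquad
\eta=\Big\langle\frac{1}{K\theta(b+1)}\Big\rangle.
\]
Note that $1/\eta=(m/\eps)^{O(1)}$.

A number is \emph{regular} if it equals $2^{e}(1+h/K)$ for integers $e$ and $1\leq h\leq K$. Powers of two are regular, and each interval $(2^{e},2^{e+1}]$ contains $K$ regular numbers. Hence
\begin{equation}\label{eq:sum}
\sum_{p\text{ regular},\ p\leq\delta}p\ \leq\ K(\delta+\delta/2+\cdots)\ =\ 2K\delta.
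\end{equation}
The \emph{type} of an operation consists of its machine, its release date and its delivery time.

\vspace{1ex}

\texttt{ALGORITHM EPTAS}

\begin{enumerate}
\item Round all release dates and delivery times down to multiples of $1/K$. Replace each length $p$ by the least regular number that is at least $\max\{p,\lambda\}$. Call the result $I_{1}$.

\item A job of $I_{1}$ is \emph{big} if it has an operation longer than $\delta$, and \emph{small} otherwise. Make each operation of a small job a job on its own, and call these operations \emph{free}. Call the result $I_{2}$.

\item A free operation is \emph{tiny} if it is shorter than $\eta$. For each type, let $V$ be the total length of its tiny operations. Replace them by $\lceil V/\eta\rceil$ one-operation jobs of that type and of total length $V$, all of length $\eta$ except possibly one shorter one. Call the result $I_{3}$.

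\item Raise to $\eta$ every length smaller than $\eta$. Call the result $I_{4}$, and solve it by Proposition~\ref{prop:dp} with $\eta/K$ as the time unit.

\item Use the same start times for $I_{3}$. Convert this schedule to $I_{2}$ by Lemma~\ref{lem:fill}, and then to $I_{1}$ by Lemma~\ref{lem:repair}. Restore the original data, delay every operation by $1/K$, and return the schedule.
\end{enumerate}

\subsection{Analysis of the Algorithm}

In $I_{1}$ there are at most $\theta$ types, all lengths lie in $[\lambda,1]$, and every machine has load at most $1+1/K+n\lambda\leq2$. So there are at most $2m/\delta$ big jobs, and they have at most $b$ operations altogether. Each of the four instances has at most $mn$ operations. We store a schedule as one chronological list per machine. These lists can be merged in time $O(m^{2}n)$.

\begin{lemma}\label{lem:round}
We have $\Lopt(I_{2})\leq\Lopt(I_{1})\leq(1+1/K)\Lopt(I)+1/K$ and $\Lopt(I_{4})\leq\Lopt(I_{3})+1/K$.
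\end{lemma}

\begin{proof}
Instance $I_{2}$ is a relaxation of $I_{1}$. Lengthening an operation by $z$ increases the optimum by at most $z$: it suffices to delay by $z$ all operations that start at or after its end. Multiplying all lengths by $1+1/K$ multiplies the optimum by at most $1+1/K$, since the start times can be scaled as well. Phase~1 replaces $p$ by at most $(1+1/K)p+\lambda$, and $mn\lambda\leq1/K$. Phase~4 lengthens at most $b+\theta$ operations by at most $\eta$ each, and $(b+\theta)\eta\leq\theta(b+1)\eta\leq1/K$.
\end{proof}

\begin{lemma}\label{lem:fill}
A schedule of value $L$ for either of $I_{2}$ and $I_{3}$ can be converted, in time $O(m^{2}n+\theta)$, into a schedule of value at most $L+1/K$ for the other.
\end{lemma}

\begin{proof}
Call \emph{fillers} the operations removed or created in Phase~3. Each is a job on its own and has length at most $\eta$. For each type, the fillers of the given instance (the old ones) have the same total length as those of the other instance (the new ones).

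Fix a type. Let $f_{1},f_{2},\dots$ be its old fillers in chronological order, and let $F_{h}$ be the total length of the first $h$ of them. Lay the new fillers of this type end to end on a line, starting from $0$. The \emph{batch} of $f_{h}$ is the possibly empty set of those whose left end lies in $[F_{h-1},F_{h})$. The first $h$ batches have total length in $[F_{h},F_{h}+\eta]$.

For an operation $x$ of the given schedule, let $p'_{x}$ be the length of its batch if $x$ is a filler, and let $p'_{x}=p_{x}$ otherwise. Over any initial segment of the sequence of a machine, the sum of the differences $p'_{x}-p_{x}$ lies in $[0,\theta\eta]$. Let $E_{x}$ be this sum over the operations that precede $x$ on its machine. Let $\nu_{x}\leq b$ be the number of operations of big jobs, on all machines, that start strictly before $x$. Run $x$, or its batch without idle time, from time
\[
s_{x}+E_{x}+\nu_{x}\theta\eta.
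\]

If $y$ immediately follows $x$ on a machine, then $E_{y}=E_{x}+p'_{x}-p_{x}$ and $\nu_{y}\geq\nu_{x}$. So there is no overlap on any machine. Moreover, $x$ or its batch is processed between the times $s_{x}+\nu_{x}\theta\eta$ and $s_{x}+p_{x}+(\nu_{x}+1)\theta\eta$. If $x$ precedes $y$ in a big job, then $\nu_{y}\geq\nu_{x}+1$, so they remain disjoint. All other jobs have one operation. Finally, a batch has the type of the filler it replaces. Thus release dates are respected, and the value grows by at most $(b+1)\theta\eta\leq1/K$.
\end{proof}

The next lemma is the main step. It puts the small jobs back together.

\begin{lemma}\label{lem:repair}
A schedule of value $L$ for $I_{2}$ can be converted, in time $O(m^{3}n)+(m/\eps)^{O(1)}$, into a schedule of value at most $L+1/K$ for $I_{1}$.
\end{lemma}

\begin{proof}
In this proof, jobs are those of $I_{1}$. A \emph{group} is a maximal set of free operations with the same type and length. Its slots are the intervals that its operations occupy in the given schedule. Permuting a group among its slots preserves the machine constraints, the release dates and the value.

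Remove all free operations, and put them back one group at a time, by non-decreasing length. While a group is being treated, clashes refer only to the operations of earlier groups. Consider its slots one by one. For each slot, scan the unplaced operations of the group until one is found whose job does not clash with the slot, and place it there. If there is none, leave the slot empty.

Suppose that $k'\geq1$ slots and $k'$ operations of the group remain at the end. Each of these operations was rejected by each of these slots. Lemma~\ref{lem:clash} gives $k'^{2}<2mk'$, so $k'<2m$. Place these operations arbitrarily in the empty slots and \emph{mark} them. Let $\mu_{x}=p_{x}$ if $x$ is marked, and $\mu_{x}=0$ for all other operations. Free operations have regular lengths at most $\delta$. So, once all groups have been treated, (\ref{eq:sum}) gives
\begin{equation}\label{eq:marked}
\sum_{x}\mu_{x}\ \leq\ 2m\cdot\theta\cdot2K\delta\ \leq\ \frac{1}{2K}.
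\end{equation}

If two operations $x$ and $y$ of the same job now overlap, then this job is small, and the one placed later is marked. That operation is also at least as long as the other. Hence
\begin{equation}\label{eq:overlap}
\mu_{x}+\mu_{y}\ \geq\ \max\{p_{x},p_{y}\}.
\end{equation}
Order all operations by their current start times, breaking ties arbitrarily, and denote this order by $\prec$. Delay each operation $x$ by
\[
\mu_{x}+2\sum_{z\prec x}\mu_{z}.
\]
If $x\prec y$, the delay of $y$ exceeds that of $x$ by at least $\mu_{x}+\mu_{y}\geq0$. So operations that were disjoint remain disjoint. If $x\prec y$ were overlapping operations of one job, then by (\ref{eq:overlap}) operation $y$ now starts at least $p_{x}$ after $x$ starts. The schedule is therefore feasible for $I_{1}$. By (\ref{eq:marked}), no delay exceeds $1/K$.

It remains to bound the time. The groups are formed and ordered by bucket sort, using $O(\theta K\log(1/\lambda))\leq(m/\eps)^{O(1)}+O(n)$ buckets. In a group of $k$ operations, at most $k$ tests succeed. Fewer than $2mk$ tests fail, by Lemma~\ref{lem:clash}, because no pair is tested twice. A test takes time $O(m)$, and the group sizes add up to at most $mn$.
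\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider an open shop with release dates and delivery times, and let $0<\eps\leq1$. Let $\rho$ be the smaller of $\lceil1/\eps\rceil$ and the number of distinct release dates. The algorithm returns a $(1+\eps)$-approximation in time
\[
2^{O(\rho\,m^{2}\eps^{-1}\log^{2}(m/\eps))}+O(m^{3}n).
\]
In particular, this holds with $\rho=1$ for $O||\Lmax$, and with $\rho=\lceil1/\eps\rceil$ for $O|r_{j}|\Lmax$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:round} and~\ref{lem:fill},
\[
\Lopt(I_{4})\leq\Lopt(I_{2})+2/K\leq(1+1/K)\Lopt(I)+3/K.
\]
The two conversions of Phase~5 add at most $2/K$. The final delay ensures that the original release dates are respected. This delay and the restoration of the delivery times add at most $2/K$ more. As $\Lopt(I)\geq1$, the returned value is at most
\[
(1+1/K)\Lopt(I)+7/K\ \leq\ (1+8/K)\Lopt(I)\ \leq\ (1+\eps)\Lopt(I).
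\]

Apart from solving $I_{4}$, the algorithm takes time $O(m^{3}n)+(m/\eps)^{O(1)}$. The lengths of $I_{4}$ are regular numbers in $[\eta,1]$. There are $1+K\log_{2}(1/\eta)$ such numbers, and they are multiples of $\eta/K$, as are the release dates and delivery times. Since $I_{4}$ has $O(\rho)$ distinct release dates, its number of classes is
\[
\kappa=O\big(\rho\,m\,\eps^{-1}\log(m/\eps)\big).
\]
Its total length is at most $2m+1$, so it has at most $(2m+1)/\eta$ jobs. Running its operations one at a time from time $1$ shows that $\Lopt(I_{4})\leq2m+3$. We may thus take $H=(2m+3)K/\eta$. Both $H$ and the number of jobs are $(m/\eps)^{O(1)}$, so Proposition~\ref{prop:dp} takes time $(m/\eps)^{O(m\kappa)}$, as claimed.
\end{proof}

Reversing time exchanges release dates and delivery times. Hence the bound with $\rho=1$ also holds for minimizing the makespan with arbitrary release dates.

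\section{Lower Bound on the Running Time}

We reduce 3-SAT to a packing problem, and then the packing problem to $O2||\Lmax$. Combining a gap version of satisfiability with progression-free sets, so as to keep numbers small, follows Chen, Tao and Verschae \cite{CTV}. We use the convexity argument of Behrend \cite{Beh} and an orientation gadget in the style of Ebenlendr, Kr\v{c}\'al and Sgall \cite{EKS}. Two known results are needed.

\begin{itemize}
\item \emph{Gap satisfiability} (\cite{BS,Din}, with the occurrence reduction of \cite{PY}). There are a constant $0<\alpha<1$, an integer $D\geq2$ and a polynomial time algorithm that maps a 3-CNF formula $\Phi$ with $\sigma$ clauses to a formula $\Psi$ with $S\leq\sigma(\log\sigma)^{O(1)}$ clauses, with the following properties. Each clause of $\Psi$ has one to three literals, on distinct variables, and each variable occurs in at most $D$ clauses. If $\Phi$ is satisfiable, so is $\Psi$. Otherwise every assignment violates at least $\alpha S$ clauses of $\Psi$.

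\item \emph{Permutation routing} (Bene\v{s} \cite{Ben}). For every permutation $\phi$ of $\{0,1\}^{d}$, one can compute in time $2^{O(d)}$ permutations $\phi_{0}=\mathrm{id},\phi_{1},\dots,\phi_{2d-1}=\phi$ such that $\phi_{h-1}(u)$ and $\phi_{h}(u)$ differ in at most one bit, for all $h$ and $u$.
\end{itemize}

By taking disjoint copies of $\Psi$ we may assume that $S\geq\sigma$. We also assume that $\sigma$ exceeds a suitable constant, and we set $g=\lfloor\alpha S/(3D)\rfloor\geq1$.

\subsection{Description of the Reduction}

\textbf{The graph.} Let $G_{0}$ have a vertex for each clause of $\Psi$, and vertices $\xi$ and $\bar\xi$ for each variable $\xi$. Join $\xi$ to $\bar\xi$ by an edge of weight $D$. Join each clause to each of its literals by an edge of weight $1$. A literal has \emph{budget} $D$, and a clause with $k$ literals has budget $k-1$. All degrees are at most $\Delta=D+1$. Give the vertices distinct \emph{positions} in $\{0,1\}^{d}$, where $S\leq2^{d}=O(S)$.

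Partition the edges greedily into $2\Delta$ matchings. For each matching, route the permutation that exchanges the positions of matched vertices and fixes all other positions. Replace each edge of the matching by a path of $2d-1$ edges. Its successive vertices have positions $\phi_{0}(u),\dots,\phi_{2d-1}(u)$, where $u$ is the position of one end, and its interior vertices are new. The weight of the original edge becomes the weight of each edge of the path and the budget of each interior vertex.

The resulting graph $G$ has $N=O(S\log S)$ vertices, with degrees between $1$ and $\Delta$. Write $w_{e}$ for the weights, $\tau_{v}\leq D$ for the budgets, and $E(v)$ for the set of edges at $v$. Since each $\phi_{h}$ is a permutation, a position is shared by $O(d)$ vertices. Give these vertices distinct \emph{indices} $1,2,\dots$.

\vspace{1ex}

\textbf{The numbers.} Let $l=\lceil\sqrt{d}\,\rceil$. Pad the position of $v$ with zeros and cut it into $l$ blocks of $l$ bits. This gives a vector $\bx_{v}\in\{0,\dots,2^{l}-1\}^{l}$. The \emph{label} of $v$ consists of its index and the squared Euclidean norm $\|\bx_{v}\|^{2}$. Name the two ends of each edge $e$ arbitrarily $e^{-}$ and $e^{+}$. The \emph{tag} of $e$ consists of the label of $e^{-}$, the label of $e^{+}$, and the vector $\bx_{e^{+}}-\bx_{e^{-}}$. Adjacent positions differ in at most one bit, so this vector takes at most $2d+1$ values. We can therefore number the tags $1,\dots,Q$, with $Q=2^{O(l)}$.

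Colour the edges of $G$ with $2\Delta$ colours, so that edges sharing a vertex have different colours. Define an integer $a(e)$ by the following digits in a mixed radix system, starting with the most significant:
\begin{itemize}
\item a leading digit equal to $1$;
\item for each colour, two digits of radix $\Delta Q+1$, which are $1$ and the tag number of $e$ if $e$ has this colour, and are both $0$ otherwise;
\item the $l$ coordinates of $\bx_{e^{-}}$, each of radix $\Delta2^{l}$.
\end{itemize}
The place value of the leading digit is $U=(\Delta Q+1)^{4\Delta}(\Delta2^{l})^{l}=2^{d+O(\sqrt{d})}$. Thus
\[
S\leq U\leq a(e)<2U=S^{1+o(1)}.
\]
No carry occurs when at most $\Delta$ of these integers are added.

\vspace{1ex}

\textbf{The packing problem.} Each edge $e$ gives a \emph{light} item of size $\Delta a(e)$ and a \emph{heavy} item of size $\Delta a(e)+w_{e}$. Each vertex $v$ gives a bin of capacity
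\[
c_{v}=\Delta\sum_{e\in E(v)}a(e)+\tau_{v}.
\]
A \emph{packing} assigns every item to a bin. If bin $v$ receives total size $\ell_{v}$, the \emph{overflow} of the packing is $\sum_{v}\max\{0,\ell_{v}-c_{v}\}$. Note that $2g+2\leq c_{v}\leq S^{1+o(1)}$.

\vspace{1ex}

\textbf{The open shop.} Number the bins $1,\dots,N$. Let $W=\max_{k}c_{k}+g+1$, $t_{1}=c_{1}$, and $t_{k}=t_{k-1}+2W+c_{k}$ for $k\geq2$. There are three jobs for each bin $k$ and one job for each item:
\[
\begin{array}{l|c|c|c}
\text{job} & \text{length on }\M_{1} & \text{length on }\M_{2} & \text{due date}\\ \hline
Y_{k} & W & c_{k}-g-1\quad(c_{1}\text{ if }k=1) & t_{k}+W\\
Z_{k} & 0 & 2W & t_{k}+2W\\
X_{k} & W & g+1 & t_{k}+2W+g+1\\
\text{item} & \text{its size} & 0 & t_{N}
\end{array}
\]
Let $T=t_{N}+2W+g+1$. A job with due date $d_{j}$ receives the delivery time $T-d_{j}\geq0$. A schedule thus has value at most $T+z$ exactly when no job ends more than $z$ after its due date.

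\subsection{Analysis of the Reduction}

\begin{lemma}\label{lem:decode}
If a multiset $F$ of edges satisfies $\sum_{f\in F}a(f)=\sum_{e\in E(v)}a(e)$, then $F=E(v)$.
\end{lemma}

\begin{proof}
The right side is less than $(|E(v)|+1)U$, so $|F|\leq|E(v)|\leq\Delta$. Neither sum has a carry, and they agree digit by digit. The colour digits then give a bijection $e\mapsto f_{e}$ from $E(v)$ to $F$ that preserves colours and tags.

Let $v_{e}=f_{e}^{-}$ if $v=e^{-}$, and $v_{e}=f_{e}^{+}$ if $v=e^{+}$. As the tags agree, $v_{e}$ has the same label as $v$, and $\bx_{v_{e}}-\bx_{f_{e}^{-}}=\bx_{v}-\bx_{e^{-}}$. Summing over $e\in E(v)$ and using the last $l$ digits, we obtain $\sum_{e}\bx_{v_{e}}=|E(v)|\,\bx_{v}$. Each $\bx_{v_{e}}$ has the same norm as $\bx_{v}$, so
\[
\sum_{e}\|\bx_{v_{e}}-\bx_{v}\|^{2}=2|E(v)|\,\|\bx_{v}\|^{2}-2\,\bx_{v}\cdot\sum_{e}\bx_{v_{e}}=0.
\]
Hence $v_{e}$ has the position and the index of $v$, which means that $v_{e}=v$. Now $f_{e}$ and $e$ are edges at $v$ with the same colour, so $f_{e}=e$.
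\end{proof}

\begin{lemma}\label{lem:pack}
If $\Phi$ is satisfiable, some packing has overflow $0$. If some packing has overflow at most $g$, then $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Take an assignment satisfying $\Psi$. Direct the path of each variable toward its false literal. For each clause, direct one of its paths toward a true literal and the others toward the clause. The weight entering any vertex is then at most its budget. Putting the heavy item of each edge at its head and the light item at its tail gives overflow $0$.

Conversely, take a packing with overflow at most $g$. Let $z_{v}$ be the sum of the numbers $a(e)$ of the items in bin $v$, minus $\sum_{e\in E(v)}a(e)$. An edge has two items and two ends, so $\sum_{v}z_{v}=0$. If $z_{v}\geq1$, then $\ell_{v}-c_{v}\geq\Delta z_{v}-D\geq z_{v}$. The positive $z_{v}$ therefore add up to at most $g$, and at most $g$ vertices have $z_{v}<0$. Also, at most $g$ bins exceed their capacity. Call $v$ \emph{good} if $z_{v}=0$ and $\ell_{v}\leq c_{v}$. All but at most $2g$ vertices are good.

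By Lemma~\ref{lem:decode}, a good bin $v$ holds exactly one item of each edge of $E(v)$ and nothing else. Its heavy items have total weight at most $\tau_{v}$. Consider a path replacing an edge of $G_{0}$, all of whose vertices are good. Each of its $2d-1$ heavy items lies at an end of its own edge, and each of the $2d-2$ interior vertices holds at most one of them. So some end of the path holds one. We say that the path \emph{charges} such an end.

Set $\xi$ to true if and only if the path of $\xi$ has only good vertices and charges $\bar\xi$. Call a clause \emph{safe} if its own paths and the paths of its variables have only good vertices. A vertex that is not good makes at most $D$ clauses unsafe, so at most $2Dg<\alpha S$ clauses are unsafe. Because of its budget, a safe clause is not charged by all of its paths. One of them therefore charges a literal of the clause. This literal has budget $D$, so the path of its variable does not charge it, and charges the opposite literal instead. The literal is thus true. Fewer than $\alpha S$ clauses of $\Psi$ are violated, so $\Phi$ is satisfiable.
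\end{proof}

\begin{lemma}\label{lem:shop}
If some packing has overflow $0$, the open shop has a schedule of value at most $T$. If it has a schedule of value at most $T+g$, then some packing has overflow at most $g$.
\end{lemma}

\begin{proof}
For the first claim, let $\M_{2}$ process $Y_{1},Z_{1},X_{1},Y_{2},Z_{2},X_{2},\dots$ from time $0$ without idle time. We call this the \emph{nominal order}. Job $Y_{k}$ leaves $\M_{2}$ at time $t_{k}$, and $Z_{k}$ and $X_{k}$ leave it at their due dates. On $\M_{1}$, process the items of bin $k$ within $[t_{k}-c_{k},t_{k})$, start $Y_{k}$ at $t_{k}$, and start $X_{k}$ at $t_{k}+W$. This schedule is feasible and meets all due dates.

Now take a schedule in which no job ends more than $g$ after its due date. We first show that $\M_{2}$ follows the nominal order. Let $j$ be one of the jobs $Z_{k}$ and $X_{k}$. The operations of $\M_{2}$ up to and including that of $j$ in the nominal order have total length $d_{j}$, and they all end by $d_{j}+g$. Every operation of $\M_{2}$ is longer than $g$, so no nominally later operation can precede any of them. The only possible deviation is thus that $Z_{k}$ precedes $Y_{k}$. But $Y_{k}$ would then end at time $t_{k}+2W$ or later, which is too late since $W>g$.

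It follows that $Y_{k}$ leaves $\M_{2}$ at time $t_{k}$ or later. It does so by time $t_{k}+g$, because $Z_{k}$ must start by then. Also, $X_{k}$ starts on $\M_{2}$ by time $t_{k}+2W+g$, and does not leave it before its due date. As $W>g$, job $X_{k}$ must visit $\M_{1}$ before $\M_{2}$.

Let $y_{k}$ and $x_{k}$ be the start times of $Y_{k}$ and $X_{k}$ on $\M_{1}$. We show by induction on $k$ that $Y_{k}$ visits $\M_{2}$ before $\M_{1}$, and that
\begin{equation}\label{eq:frame}
t_{k}\leq y_{k},\qquad y_{k}+W\leq x_{k}\leq t_{k}+W+g.
\end{equation}
The last inequality follows from the previous paragraph. By the induction hypothesis, the operations of $Y_{h}$ and $X_{h}$ with $h<k$ leave on $\M_{1}$, within $[0,t_{k}+g]$, only gaps of length at most $\max_{h}c_{h}+g<W$. So neither $Y_{k}$ nor $X_{k}$ can leave $\M_{1}$ by time $t_{k}+g$. Hence $Y_{k}$ visits $\M_{2}$ first, and $y_{k}\geq t_{k}$. Its due date gives $y_{k}\leq t_{k}+g$, so $X_{k}$ follows it on $\M_{1}$. This proves (\ref{eq:frame}).

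Every item ends by time $t_{N}+g<y_{N}+W$, and thus precedes $Y_{N}$ on $\M_{1}$. Put in bin $1$ the items processed before $Y_{1}$, and in bin $k\geq2$ those processed between $Y_{k-1}$ and $Y_{k}$. Then $y_{1}\geq\max\{c_{1},\ell_{1}\}$.

For $k\geq2$, four operations are performed one after another between $y_{k-1}$ and $y_{k}$: those of $Y_{k-1}$ and $X_{k-1}$ on $\M_{1}$, and then those of $X_{k-1}$ and $Y_{k}$ on $\M_{2}$. Their total length is $2W+c_{k}$. In the same period, $\M_{1}$ works for $2W+\ell_{k}$ time units. Hence
\[
y_{k}\geq y_{k-1}+2W+\max\{c_{k},\ell_{k}\}.
\]
Summing gives $y_{N}\geq t_{N}+\sum_{k}\max\{0,\ell_{k}-c_{k}\}$. Since $y_{N}\leq t_{N}+g$, the overflow is at most $g$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $m\geq2$ and $0<\gamma<1$. If $Om||\Lmax$ has an approximation scheme with running time $2^{O((1/\eps)^{1-\gamma})}|I|^{O(1)}$, where $|I|$ is the input length, then 3-SAT with $\sigma$ clauses can be decided in time $2^{O(\sigma^{1-\gamma/2})}$.
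\end{theorem}

\begin{proof}
Build the above instance in polynomial time, leaving any further machines unused. Run the scheme with $\eps=g/T$. By Lemmas~\ref{lem:pack} and~\ref{lem:shop}, the returned value is at most $T+g$ if and only if $\Phi$ is satisfiable. We have $T=O(NW)\leq S^{2+o(1)}$ and $g=\Omega(S)$. Thus $1/\eps\leq\sigma^{1+o(1)}$, and $(1/\eps)^{1-\gamma}=O(\sigma^{1-\gamma/2})$.
\end{proof}

\section{Conclusion}

For every fixed $m\geq2$, problem $Om||\Lmax$ can be approximated within $1+\eps$ in time $2^{(1/\eps)^{1+o(1)}}+O(n)$. The power $1$ is optimal, unless 3-SAT with $\sigma$ clauses can be decided in time $2^{O(\sigma^{1-\beta})}$ for some $\beta>0$.

Two gaps remain. When both release dates and delivery times are present, our scheme has power $2$, while our lower bound only gives power $1$. We also do not know whether the factor $m^{2}$ in the exponent can be reduced to $m$ while keeping the exponent polynomial in $1/\eps$.

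\end{document}
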